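# Exponential lower bounds for exact conic formulations of two-stage unit-commitment with quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract** A generation company fixes the output of its units before the load is known, and may revise outputs and commitments afterwards. Price decomposition of this problem leaves one stochastic subproblem per unit. Deterministic subproblems have compact exact convex formulations, and so do stochastic ones with piecewise linear costs. We prove that this fails when recourse and quadratic costs are combined. For one thermal unit, four periods and $S$ scenarios with scenario-dependent convex quadratic costs, the subproblem is solved in $O(S\log S)$ operations. Yet every exact semidefinite formulation whose constraints do not depend on the costs has size at least $2^{S-1}$. With $2S+3$ periods, the same lower bound holds when the scenarios share their cost function and differ only by their prices. For one fixed separable cost, second-order cone formulations that are exact for all prices have size $2^{\Omega(S)}$.

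**Keywords** two-stage integer programming, stochastic unit-commitment, price decomposition, extended formulations, semidefinite programming

**Mathematics Subject Classification** 90C15 · 90C22 · 90C11

## 1 Introduction

Unit-commitment problems are solved in two main ways. Decomposition methods dualize the load constraints and optimize each unit against a price signal. Direct methods give a mixed-integer formulation to a general solver, and their performance depends on the tightness of its continuous relaxation. For deterministic thermal units, the two approaches reach the same bound: the unit subproblem is solved by dynamic programming [14], and the dynamic program yields a convex hull formulation of polynomial size, even with quadratic costs [3, 18]. The same is true on scenario trees when costs are piecewise linear [18].

Van Ackooij and Malick [1] introduced a two-stage model in which the first stage fixes power outputs and the second stage can still change commitments. Their algorithm convexifies the units scenario by scenario. They observe that this is not the best possible convexification, in particular when costs are nonlinear. The natural remedy is to convexify each unit jointly over all scenarios, which geographical decomposition does implicitly [10]. Can this joint convexification be written as a convex program of reasonable size?

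In this paper, we give negative answers for exact formulations, already for a single thermal unit with $S$ scenarios.

- With four periods and scenario-dependent convex quadratic costs, the subproblem takes $O(S\log S)$ operations. Every exact semidefinite formulation with cost-independent constraints nevertheless has size at least $2^{S-1}$ (Theorem 1a). Enumerating all commitment patterns is thus optimal up to a constant factor in the exponent.
- The bound $2^{S-1}$ persists when the scenarios have a common cost function, as in [1], provided there are at least $2S+3$ periods (Theorem 1b).
- If the formulation is tailored to one explicit separable cost and only the prices vary, second-order cone formulations still need size $2^{\Omega(S)}$ (Theorem 2).

The first result is the main one. It allows semidefinite constraints of any order, and the bound is exponential in the dimension of a problem solvable in nearly linear time. It also depends on the particular decision structure of [1]: compact formulations exist as soon as the commitments are moved to the first stage, or the first-stage output is fixed.

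The paper is organized as follows. Section 2 presents the model, the upper bounds and related work. Section 3 converts an arbitrary formulation into sums of squares with few monomials. Section 4 derives the semidefinite lower bound, and section 5 treats a fixed cost.

## 2 Two-stage subproblems: notation, formulations, and related work

### 2.1 A thermal unit with recourse

The periods are $0,1,\dots,T$. After period $0$, one of $S$ equally likely scenarios is revealed; we write $[S]=\{1,\dots,S\}$. The unit has minimum output $2$, maximum output $5$ and ramping rate $2$. It is on in period $0$ and can stop from any level, after which its minimum down time prevents a restart. These constraints are an instance of the thermal model of [1, Appendix A].

A *policy* $x$ consists of a first-stage output $p\in[2,5]$ and, for each scenario $s$, outputs $y^s\in\mathbb R^T$ and commitments $u^s\in\{0,1\}^T$. With $y^s_0=p$, they must satisfy

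$$
u^s_1\ge\dots\ge u^s_T,\qquad 2u^s_t\le y^s_t\le 5u^s_t,\qquad |y^s_t-y^s_{t-1}|\le 2\ \text{ if } u^s_t=1 .
$$

Let $X$ be the set of policies. Once the load constraints are dualized, the subproblem of the unit is to minimize over $X$ a function

$$
\varphi(x)=f_0(p)-\lambda_0p+\frac1S\sum_{s=1}^S\big(f_s(y^s,u^s)-\lambda^s\cdot y^s\big).\tag{1}
$$

Here $f_0$ is convex quadratic, and $f_s$ is the sum of a convex quadratic function of $y$ and a linear function of $u$. Constant terms are omitted. We consider three nested families of objectives, with arbitrary real prices $\lambda$ in each:

- $\mathcal F_{\rm sc}$ contains all functions (1);
- $\mathcal F_{\rm com}$ contains those with a common cost, $f_1=\dots=f_S$;
- $\mathcal F_{\rm fix}$ contains those with $f_0(p)=p^2$ and $f_s(y,u)=\sum_{t=1}^T(y_t^2+25u_t)$.

### 2.2 Exact formulations

Let $\mathcal F$ be one of these families, and let $\phi$ be a vector of functions on $X$ forming a basis of its linear span. For $\mathcal F_{\rm sc}$, we can take $p$, $p^2$ and the distinct entries of $y^s$, $u^s$, $y^s(y^s)^\top$. For $\mathcal F_{\rm fix}$, we can take the outputs and the expected cost. Each $\varphi\in\mathcal F$ equals $\hat\varphi\circ\phi$ for a linear function $\hat\varphi$.

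A *semidefinite formulation* is a set

$$
D=\{\pi(\zeta):\ M_i(\zeta)\succeq0,\ i=1,\dots,m\}\ \supseteq\ \phi(X).
$$

Here $\zeta$ ranges over a finite-dimensional affine space, the maps $\pi$ and $M_i$ are affine, and $M_i(\zeta)$ is symmetric of order $k_i$. The *size* is $\sum_ik_i$. The formulation is *exact for $\mathcal F$* if

$$
\inf_D\hat\varphi=\min_X\varphi\qquad\text{for all }\varphi\in\mathcal F.
$$

Auxiliary variables and equality constraints are free of charge, and the coefficients are arbitrary real numbers.

Linear inequalities are blocks of order $1$. A second-order cone of dimension $d\ge3$ can be expressed with $d-2$ blocks of order $2$, by the tower construction of [4].

### 2.3 What decomposition and disjunction achieve

Both upper bounds below use standard ideas. The first is parametric dynamic programming, as in [5, 14].

**Proposition 1 (Fast subproblem)** *For fixed $T$, any $\varphi\in\mathcal F_{\rm sc}$ can be minimized over $X$ with $O(S\log S)$ arithmetic operations, comparisons and square roots.*

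*Proof* Fix a scenario and one of its $T+1$ commitment patterns. What remains is a convex quadratic program of bounded size, feasible for all $p\in[2,5]$, with $p$ in the right-hand side. For each active set, the optimality conditions define a polyhedron in $p$ and the primal-dual variables. It projects onto an interval of values of $p$, and interpolating between solutions at the endpoints shows that the optimal value is quadratic on this interval.

Minimizing over patterns, we find that the cost of each scenario is piecewise quadratic in $p$, with a bounded number of pieces computed in bounded time. We sort the $O(S)$ breakpoints, maintain the sum of the current pieces, and minimize it on each interval. □

The second is the disjunctive construction, in the convex form of [9].

**Proposition 2 (Disjunctive formulation)** *The family $\mathcal F_{\rm sc}$ has an exact formulation of size $O(ST(T+1)^S)$. Size $O(ST^2)$ suffices if $X$ is restricted by $u^1=\dots=u^S$, or by fixing $p$.*

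*Proof* For fixed commitments, $X$ is a polytope with $O(ST)$ inequalities. Adding $P\ge p^2$ and $Y^s\succeq y^s(y^s)^\top$, through Schur complements, gives an exact formulation of size $O(ST)$. Homogenize each of these formulations with a nonnegative weight, require the weights to sum to one, and add up the copies of the variables. A copy of weight zero contributes a nonnegative amount to the objective, so the result is exact.

There are $(T+1)^S$ patterns in general, and $T+1$ if the commitments are common. If $p$ is fixed, the scenarios are independent and can be treated separately. □

### 2.4 Existing lower bounds

Exponential lower bounds for linear formulations go back to [13], and to [20] for the polynomially solvable matching problem. Superpolynomial bounds for general semidefinite formulations were obtained in [17] and recently improved to exponential ones [16, 22]. According to [22], a 2026 preprint of OpenAI gives the semidefinite bound $2^{\Omega(\sqrt n)}$ for the perfect matching polytope with $n$ edge variables. Formulations with small blocks are studied in [2, 11, 12].

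The results for general semidefinite formulations concern polytopes, whereas $\operatorname{conv}X$ has a compact linear formulation [18]. Our obstruction comes from the continuous variables. We adapt the local arguments by which Scheiderer [21] and Bodirsky, Kummer and Thom [7] show that some convex sets have no semidefinite representation. Here a representation exists, and we have to keep track of its size.

## 3 From formulations to sums of squares

A *chart* is a family of affine maps $x_U:[0,1]^d\to X$, indexed by the subsets $U\subseteq[S]$. In our charts, $U$ is the set of scenarios in which the unit stays on.

A family $F=(F_U)$ of polynomials in $z\in\mathbb R^d$ is *valid* if there are $\varphi\in\mathcal F$ and $\mu\le\min_X\varphi$ such that $F_U(z)=\varphi(x_U(z))-\mu$ for all $U$. It is *scalable* if, for every $\varepsilon\in\mathbb R^d$ with small enough positive entries, some positive multiple of $F(z_1/\varepsilon_1,\dots,z_d/\varepsilon_d)$ is valid.

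The next result starts from the usual factorization of valid inequalities [15]. The rescaling follows [21], and the use of Hahn series follows [7]. We write $|\cdot|$ for the Euclidean norm.

**Proposition 3 (Monomial certificates)** *Consider a chart and an exact formulation with blocks of orders $k_1,\dots,k_m$. Let $k_0=1$, and let $E_0$ be the space of constants. There are real vector spaces $E_1,\dots,E_m$ with the following properties.*

*(i) $E_i$ is spanned by at most $k_i$ terms $c(U)z^a$, where $a\in\mathbb Q^d$ and $c$ maps subsets of $[S]$ to $\mathbb R^{k_i}$.*

*(ii) For every scalable $F$, there are $g_{il}\in E_i$ such that*

$$
F_U(z)=\sum_{i=0}^m\sum_{l=1}^{k_i}|g_{il}(U,z)|^2\qquad\text{for all }U\text{ and all }z>0.\tag{2}
$$

*If $d=1$, then for all but finitely many $\tau\in(0,1)$ the same holds with $x_U(\tau+z)$ in place of $x_U(z)$, and with nonnegative integer exponents.*

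*Proof* **Duality.** Restrict $\zeta$ to the affine hull of its feasible set, and take a relative interior point $\zeta^0$. The kernel of $M_i(\zeta^0)$ then lies in the kernel of every $M_i(\zeta)$. Removing it can only decrease $k_i$, so we may assume $M_i(\zeta^0)\succ0$. Put $M_0=1$. If $\varphi\in\mathcal F$ and $\mu\le\min_X\varphi$, exactness and semidefinite duality give real vectors $\omega_{il}$ with

$$
\hat\varphi(\pi(\zeta))-\mu=\sum_{i=0}^m\sum_{l=1}^{k_i}\omega_{il}^\top M_i(\zeta)\,\omega_{il}\qquad\text{identically in }\zeta.\tag{3}
$$

**Series.** Order $\mathbb Q^d$ lexicographically. The Hahn series $\sum_ac_az^a$, with real coefficients and well-ordered support, form a real closed field $\mathbb K$ in which $z_1,\dots,z_d$ are positive infinitesimals (see [7, section 2]).

For every real $z\in[0,1]^d$, there are $\zeta$ and square matrices $G_i$ with $\pi(\zeta)=\phi(x_U(z))$ and $M_i(\zeta)=G_i^\top G_i$. By Tarski's transfer principle [6], this first-order statement also holds over $\mathbb K$. Apply it to the indeterminates $z$, and call the resulting matrices $G_i(U)$, with $G_0=1$.

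By (3), every valid family has a representation (2) over $\mathbb K$, with $g_{il}$ in

$$
\tilde E_i=\{U\mapsto G_i(U)\omega:\ \omega\in\mathbb R^{k_i}\}.
$$

This is a real space of dimension at most $k_i$. We view its elements as series whose coefficients are vector-valued functions of $U$.

**Leading terms.** Choose a basis $(e_r)$ of $\tilde E_i$ adapted to its filtration by smallest exponent. The leading terms $c_r(U)z^{a_r}$ of the $e_r$ are then linearly independent. Let $E_i$ be their span.

For an integer $\nu\to\infty$, put $\varepsilon_j=\exp(-\nu^{d+1-j})$. Then $\varepsilon^a\to0$ for every lexicographically positive $a$. Hence

$$
e_r^\nu(U,z):=\varepsilon^{-a_r}e_r(U,\varepsilon_1z_1,\dots,\varepsilon_dz_d)\ \longrightarrow\ c_r(U)z^{a_r}
$$

coefficient by coefficient. Inner products of these series converge in the same sense, because each of their coefficients is a finite sum over an index set independent of $\nu$.

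Let $F$ be scalable. Represent its rescaled version, then undo the scaling, which is an automorphism of $\mathbb K$. For all large $\nu$, this gives (2) with each $g_{il}$ a real combination of the $e_r^\nu$.

The coefficients of these combinations are bounded. Otherwise, we could divide (2) by the square of the largest one and pass to a convergent subsequence. We would obtain elements of the spaces $E_i$, not all zero, whose squared norms sum to zero for every $U$, which is impossible. A convergent subsequence of the coefficients now gives (ii).

**One variable.** If $d=1$, choose the matrices $G_i(U,z)$ as semialgebraic functions of the real variable $z$. Such functions are analytic outside a finite set [6]. At any other point $\tau$, use their Taylor series in the argument above. □

## 4 Lower bound for semidefinite formulations

We treat two cases together:

- (a) $\mathcal F=\mathcal F_{\rm sc}$ and $T\ge3$;
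- (b) $\mathcal F=\mathcal F_{\rm com}$ and $T\ge2S+2$.

The idea is the following. Staying on in scenario $s$ will earn a reward, but will require the first-stage output to be high enough. A capacity constraint of scenario $1$ then matters only if no more demanding scenario is on. The certificate (2) must contain a coefficient that detects this event, and there are $2^{S-1}$ linearly independent events of this kind.

### 4.1 A family of valid inequalities

Put $t_s=2$ in case (a) and $t_s=2s$ in case (b). The variables of the chart are $z=(q,v_1,w_1,\dots,v_S,w_S)$. The policy $x_U(z)$ has $p=2+q$, and stops immediately in the scenarios outside $U$. For $s\in U$, it stays on throughout, with

$$
y^s_1=4+q,\qquad y^s_{t_s}=5-v_s,\qquad y^s_{t_s+1}=5-w_s,
$$

and $y^s_t=5$ in the other periods. This policy is feasible for all $z\in[0,1]^{2S+1}$.

**Lemma 1 (Scalable inequalities)** *Let $K,c_s,c'_s>0$ and $b_s,r_s\ge0$. Assume that $\sum_{s\le j}r_s\le b_j-\frac1{4K}$ whenever $r_j>0$. Then the following family is scalable:*

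$$
F_U(z)=q+\sum_{s\in U}\Big(K(q-c_sv_s-c'_sw_s-b_s)^2-r_s\Big).\tag{4}
$$

*Proof* Define vectors $e^s\in\mathbb R^T$ by

$$
\text{(a)}\ \ e^s=(1,c_s,c'_s,0,\dots,0),\qquad\text{(b)}\ \ e^s=(1,c_1,c'_1,\dots,c_S,c'_S,0,\dots,0).
$$

Set $\theta_s=4+5\sum_{t\ge2}e^s_t+b_s$ and

$$
\psi(x)=p-2+\sum_{s=1}^S\Big(K(e^s\cdot y^s-\theta_su^s_1)^2-r_su^s_1\Big).
$$

Then $\psi\circ x_U=F_U$.

Let us check that $\psi\ge0$ on $X$. This is clear if $r_su^s_1=0$ for all $s$. Otherwise, let $j$ be the largest index with $r_ju^j_1>0$, and put $\xi=e^j\cdot y^j-\theta_j$. From $y^j_1\le p+2$ and $y^j_t\le5$, we get $\xi\le p-2-b_j$. Therefore

$$
\psi(x)\ge b_j+\xi+K\xi^2-\sum_{s\le j}r_s\ge K\xi^2+\xi+\frac1{4K}\ge0 .
$$

Since $u_1^s=0$ forces $y^s=0$, we have on $X$

$$
(e^s\cdot y^s-\theta_su_1^s)^2=(e^s\cdot y^s)^2-2\theta_s\,e^s\cdot y^s+\theta_s^2u^s_1 .
$$

So $\psi+2\in\mathcal F_{\rm sc}$. In case (b), the quadratic part is common to all scenarios. We equalize the coefficients of the $u_1^s$ by adding nonnegative multiples of $5u^s_1-y^s_T$, which is nonnegative on $X$ and zero on the chart. After this change, $\psi+2\in\mathcal F_{\rm com}$. Thus (4) is valid in both cases.

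Finally, $\varepsilon_qF(z/\varepsilon)$ has the form (4), with parameters

$$
K/\varepsilon_q,\qquad c_s\varepsilon_q/\varepsilon_{v_s},\qquad c'_s\varepsilon_q/\varepsilon_{w_s},\qquad\varepsilon_qb_s,\qquad\varepsilon_qr_s .
$$

These satisfy the same assumption, so $F$ is scalable. □

Note that the only nonlinear cost used in a scenario is the square of a nonnegatively weighted sum of outputs, such as a quadratic charge on total fuel.

### 4.2 Isolating one coefficient

The certificates (2) may involve fractional powers. Using two variables $v_s,w_s$ per scenario prevents cancellations among them. Trinomials play a similar role in the argument for the Horn form recalled in [7, Example 3.4].

**Lemma 2 (Independence)** *The functions $\theta^a(1-\theta)^{a'}$, for $(a,a')\in[0,1)^2\cup\{(1,0)\}$, are linearly independent on $(0,1)$. The same holds with $1+\theta$ in place of $1-\theta$.*

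*Proof* Analytic continuation around $0$ and around $1$ multiplies such a function by $e^{2\pi ia}$ and $e^{2\pi ia'}$, respectively. These pairs of eigenvalues are distinct, except for the independent functions $1$ and $\theta$. For the second statement, continue around $0$ and $-1$. □

Fix a set $A\subseteq[S]$ containing $1$. For $L\ge2$, let $F^{A,L}$ be the family (4) with $K=L/4$, $c_s=c'_s=1$ and

$$
b_s=L^{s-1},\quad r_s=L^{s-1}-L^{s-2}\quad(s\in A),\qquad b_s=r_s=0\quad(s\notin A).
$$

The assumption of Lemma 1 holds by telescoping.

**Proposition 4 (Detection)** *Fix $U\ni1$ and a finite set $\mathcal E$ of rational exponent vectors. For each $L$, let $g^L$ be a vector-valued combination of the monomials $z^a$, $a\in\mathcal E$, such that $|g^L|^2=F^{A,L}_U$. Let $h^L$ be its coefficient of $v_1^{1/2}$. Then*

$$
\lim_{L\to\infty}|h^L|=\begin{cases}1&\text{if }U\cap A=\{1\},\\0&\text{otherwise.}\end{cases}
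$$

*Proof* If $a$ is a vertex of the convex hull of the exponents occurring in $g^L$, then $2a$ occurs in $|g^L|^2$. So the monomials of $g^L$ have nonnegative exponents and degree at most $1$, and involve only $q$ and the variables $v_s,w_s$ with $s\in U$. In particular, the identity extends by continuity to $z\ge0$.

For each $s\in U$, add a vector multiple of $q-v_s-w_s-b_s$ to $g^L$ so as to cancel the monomial $w_s$. The result $\tilde g$ still has $h^L$ as its coefficient of $v_1^{1/2}$, and

$$
|\tilde g|^2=q-\sum_{s\in U}r_s\quad\text{on}\quad\Pi:=\{z\ge0:\ v_s+w_s=q-b_s\text{ for all }s\in U\}.\tag{5}
$$

We claim that $\tilde g$ has degree at most $1/2$. Suppose that its degree is $\delta>1/2$. Fix numbers $\theta_s\in(0,1)$, and let $q\to\infty$ in $\Pi$ with $v_s=\theta_s(q-b_s)$. By (5), $q^{-\delta}\tilde g\to0$, so

$$
\sum_{\deg z^a=\delta}\tilde g_a\prod_{s\in U}\theta_s^{a_s}(1-\theta_s)^{a'_s}=0,
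$$

where $a_s$ and $a'_s$ are the exponents of $v_s$ and $w_s$. Every pair $(a_s,a'_s)$ is covered by Lemma 2, since the monomials $w_s$ were removed. These pairs also determine the exponent of $q$. The products are therefore linearly independent, and all the coefficients $\tilde g_a$ of degree $\delta$ vanish. This contradiction proves the claim.

It follows that $v_1^{1/2}$ is the only monomial of $\tilde g$ in which $v_1$ can have exponent $1/2$.

**Case $j:=\max(U\cap A)>1$.** Take $q=b_j$, which is at least $b_s$ for all $s\in U$. Fix the variables of the scenarios $s\ne1$ as in $\Pi$, and put $v_1=\theta(q-1)$, $w_1=(1-\theta)(q-1)$. Then $\tilde g$ is a combination of functions from Lemma 2, taken from a finite list independent of $L$. Its coefficient of $\theta^{1/2}$ is $(q-1)^{1/2}h^L$. By equivalence of norms and (5), there is a constant $C$ independent of $L$ such that

$$
|h^L|^2\le C\,\frac{b_j-r_j}{b_j-1}=C\,\frac{L^{j-2}}{L^{j-1}-1}\le\frac C{L-1}.
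$$

**Case $U\cap A=\{1\}$.** Restrict $\tilde g$ to the curve in $\Pi$ given by

$$
q=1+\theta,\qquad(v_1,w_1)=(\theta,0),\qquad(v_s,w_s)=(1+\theta,0)\quad(s\in U\setminus\{1\}).
$$

We obtain a combination of functions $\theta^a(1+\theta)^{a'}$ with $a+a'\le1/2$, again from a fixed finite list. Its coefficient of $\theta^{1/2}$ is $h^L$, and its squared norm is $\theta+1/L$. By Lemma 2, all its coefficients are bounded as $L\to\infty$.

Any limit point has squared norm $\theta$. Its expansion at $0$ therefore starts with a unit vector times $\theta^{1/2}$. A term with $a<1/2$ only contributes the exponents $a,a+1,\dots$, so this unit vector is the corresponding limit of $h^L$. □

### 4.3 Main result

**Theorem 1 (Exponential semidefinite size)** *Every exact semidefinite formulation has size at least $2^{S-1}$*

*(a) for the family $\mathcal F_{\rm sc}$, if $T\ge3$;*

*(b) for the family $\mathcal F_{\rm com}$, if $T\ge2S+2$.*

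*Proof* Gather the blocks of a formulation of size $N$ into one block-diagonal matrix, and apply Proposition 3 to the chart of section 4.1. Let $H$ be the space of coefficients of $v_1^{1/2}$ in the elements of $E_1$, viewed as vector-valued functions on the sets $U\ni1$. Then $\dim H\le N$.

Fix $W\ni1$ and take $A=\{1\}\cup([S]\setminus W)$. For $U\ni1$, the condition $U\cap A=\{1\}$ then means $U\subseteq W$. By Lemma 1, each $F^{A,L}$ has a representation (2), with exponents in a fixed finite set. Let $h^L_1,\dots,h^L_N\in H$ be its coefficients of $v_1^{1/2}$; the constant block contributes none. Proposition 4 gives

$$
\lim_{L\to\infty}\sum_{l=1}^N|h^L_l(U)|^2=\begin{cases}1&\text{if }U\subseteq W,\\0&\text{otherwise.}\end{cases}
$$

Along a subsequence, every $h_l^L$ converges in $H$. One of the limits, which we call $h_W$, satisfies $h_W(W)\ne0$. It also satisfies $h_W(U)=0$ unless $U\subseteq W$.

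The $2^{S-1}$ functions $h_W$ are linearly independent. Indeed, a nontrivial combination of them is nonzero at any inclusion-maximal $W$ with a nonzero coefficient. Hence $N\ge2^{S-1}$. □

For $T=3$, the smallest exact formulation for $\mathcal F_{\rm sc}$ thus has size between $2^{S-1}$ and $O(S\,4^S)$, although $\phi$ has only $O(S)$ coordinates.

## 5 Formulations tailored to one cost

Theorem 1 requires the constraints to be independent of the cost. We now let them depend on it, and consider $\mathcal F_{\rm fix}$. Write

$$
\Phi(x)=p^2+\frac1S\sum_{s,t}\big((y^s_t)^2+25u^s_t\big)
$$

for the expected cost. It depends only on the outputs, since they determine the commitments. Its convex envelope $\Phi^{**}$ is what replaces the unit when the load constraints are dualized. Any conic representation of the epigraph of $\Phi^{**}$ is an exact formulation for $\mathcal F_{\rm fix}$.

We use Razborov's corruption lemma [19], in the following consequence of [8, Lemma 4]. There are constants $c>0$ and $S_0$ such that, for $S\ge S_0$, there are probability distributions $\mu_0,\mu_1$ on pairs $(A,U)$ of subsets of $[S]$ with two properties. First, $\mu_j$ is supported on the pairs with $|A\cap U|=j$. Second, for all functions $f,g$ with values in $[0,1]$,

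$$
\tfrac{10}{11}\,\mathbb E_{\mu_0}[f(A)g(U)]-\mathbb E_{\mu_1}[f(A)g(U)]\le2^{-cS}.\tag{6}
$$

**Theorem 2 (Fixed cost, small blocks)** *Let $T\ge2$ and $S\ge S_0$. If an exact formulation for $\mathcal F_{\rm fix}$ has $m$ blocks of order at most $k$, then*

$$
km+1\ge\frac{2^{cS/(k+1)}}{72(S+1)}.
$$

*In particular, exact second-order cone formulations have size $2^{\Omega(S)}$. An exact semidefinite formulation of size polynomial in $S$ needs a block of order $\Omega(S/\log S)$.*

*Proof* **Valid inequalities.** Let $x_U(z)$ have $p=2+z$, with $y^s=(4+z,5,\dots,5)$ for $s\in U$ and $y^s=0$ otherwise. Shift this chart by a number $\tau$ given by Proposition 3, and put $\bar y=4+\tau<5$.

For an arbitrary policy, write $z=p-2-\tau$ and $\eta_s=y^s_1-\bar yu^s_1$. The ramping constraint gives $\eta_s\le zu^s_1$. For $\beta\in\mathbb R^S_+$, put $\gamma_s=\beta_s^2+2\beta_s\sum_{r<s}\beta_r$. Since $\sum_s\gamma_su_1^s\ge(\sum_s\beta_su_1^s)^2$, the function

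$$
\psi=z^2+\sum_s(\gamma_su^s_1-2\beta_s\eta_s)+\frac1S\sum_s\Big(\eta_s^2+\sum_{t\ge2}(5u^s_t-y^s_t)^2\Big)
$$

is at least $(z-\sum_s\beta_su^s_1)^2\ge0$ on $X$. Expanding the squares gives

$$
\psi=\Phi+(\text{an affine function of the outputs})-\sum_s\rho_su^s_1,\qquad\rho_s=\frac{25-\bar y^2}S-2\beta_s\bar y-\gamma_s .
$$

For small $\beta$, we have $\rho_s>0$. Replacing $u_1^s$ by $y^s_2/5\le u_1^s$ in the last sum then preserves nonnegativity, and changes nothing on the chart. So the family

$$
F^\beta_U(z)=\alpha(U)z^2-2z\sum_{s\in U}\beta_s+\sum_{s\in U}\gamma_s,\qquad\alpha(U)=1+\frac{|U|}S\le2,
$$

is valid for small $\beta$. As $\varepsilon^2F^\beta(z/\varepsilon)=F^{\varepsilon\beta}(z)$, it is scalable for every $\beta\ge0$.

Put $n=km+1$. In (2), the exponents are now nonnegative integers, and none can exceed $1$. So there are fixed spaces $\mathcal A_i,\mathcal B_i$, of dimension at most $k$, such that for every $\beta\ge0$

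$$
F^\beta_U(z)=\sum_{i=1}^n|a_i(U)z-b_i(U)|^2\qquad\text{for some }a_i\in\mathcal A_i,\ b_i\in\mathcal B_i .
$$

Given $A\subseteq[S]$ and $L\ge3$, take $\beta_s=L^s$ on $A$ and $\beta_s=0$ elsewhere. Call the resulting functions $a_i^A,b_i^A$. Comparing coefficients gives $\sum_i|a^A_i(U)|^2=\alpha(U)$ for all $U$. When $U\cap A=\{j\}$, it also gives

$$
\sum_i\langle a^A_i(U),b^A_i(U)\rangle=L^j,\qquad\sum_i|b^A_i(U)|^2=\gamma_j\le\Big(1+\frac2{L-1}\Big)L^{2j}.\tag{7}
$$

**Each square serves few scenarios.** Let $J_i(A)$ be the set of $j\in A$ for which some $U$ satisfies $U\cap A=\{j\}$ and $|b_i^A(U)|^2\ge L^{2j-1}$. We claim that $|J_i(A)|\le k$ for large $L$.

Suppose that $j_1<\dots<j_{k+1}$ lie in $J_i(A)$, with corresponding sets $U_1,\dots,U_{k+1}$. Since $\dim\mathcal B_i\le k$, there is an $r$ such that every $b\in\mathcal B_i$ vanishing at $U_1,\dots,U_{r-1}$ also vanishes at $U_r$. Then

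$$
|b(U_r)|^2\le C\sum_{r'<r}|b(U_{r'})|^2\qquad\text{for all }b\in\mathcal B_i.
$$

There are finitely many such sequences of sets, so $C$ can be chosen independently of $i$, $A$ and $L$. By (7), we get $L^{2j_r-1}\le2Ck\,L^{2j_r-2}$. This is false for $L>2Ck$, which proves the claim.

For $U\cap A=\{j\}$, the Cauchy–Schwarz inequality and (7) give

$$
L^j\le\Big(\gamma_j\sum_{i:\,j\in J_i(A)}|a^A_i(U)|^2\Big)^{1/2}+\big(2nL^{2j-1}\big)^{1/2}.
$$

For large $L$, the sum over $i$ is therefore at least $2/3$. Fix such an $L$, and define

$$
Q(A,U)=\frac1{\alpha(U)}\sum_{i:\ U\cap J_i(A)=\emptyset}|a^A_i(U)|^2 .
$$

Then $Q=1$ when $A\cap U=\emptyset$, and $Q\le2/3$ when $|A\cap U|=1$.

**Counting.** Each $a_i^A$ lies in the unit ball of $\mathcal A_i$ for the norm $\max_U|a(U)|/\sqrt{\alpha(U)}$. This ball contains a $1/(24n)$-net with at most $(72n)^k$ points. Replacing each $a_i^A$ by a nearest point of the net changes $Q$ by at most $1/12$.

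Group the terms of the modified function according to the index $i$, the point of the net and the set $J_i(A)$. This writes it as a sum of at most $n(72n)^k(S+1)^k$ products $f(A)g(U)$, with $f$ and $g$ valued in $[0,1]$. Summing (6) over these products gives

$$
\frac1{12}=\frac{10}{11}\cdot\frac{11}{12}-\frac34\le n\big(72n(S+1)\big)^k\,2^{-cS}.
$$

Hence $(72n(S+1))^{k+1}\ge2^{cS}$, which is the stated bound. □

## 6 Conclusion

We have shown that a continuous first-stage output, second-stage commitments and convex quadratic costs together rule out compact exact semidefinite formulations with cost-independent constraints. This happens for a single thermal unit over four periods, whose subproblem is solved in nearly linear time. For second-order cone formulations, one fixed separable cost is enough. In these settings, price decomposition has efficient access to a convexification that compact formulations cannot express.

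The results have two limits. First, we have not decided whether the fixed cost of section 5 admits a compact semidefinite formulation with large blocks. Second, the proofs use exactness at arbitrarily fine scales, so they do not exclude compact approximate formulations, such as those based on piecewise linear costs. The best trade-off between size and accuracy is left open.
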